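\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ol}{\overline}

\begin{document}

\begin{frontmatter}
\title{A Jury Theorem for Strategic Plurality Voting under Plackett--Luce Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations of local-dominance voting suggest that Plurality elects better candidates when voters desert hopeless favorites than when they vote truthfully, and that the gain is largest at an intermediate level of uncertainty. We prove both effects for Plackett--Luce preferences, when voting starts from the truthful profile and candidates' qualities are i.i.d.

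Suppose that supporters of the current leader stay, and that a voter who compromises takes her favorite from a set that contains the leader. The sets and the order of moves may depend arbitrarily on past votes. Then, for any number of voters and candidates, the final winner is stochastically at least as good as the truthful winner, both in quality and in total cost to the voters. When the sets are common and shrinking, as in instant runoff, the guarantee on quality holds in every round and for every fixed ground truth with randomly labeled candidates. Among smooth i.i.d.\ noise models, Plackett--Luce is the only one in which no process of the general kind is harmful.

For a fixed number $m$ of candidates, log-qualities with a bounded density, and intermediate uncertainty, local-dominance voters find the best candidate asymptotically as reliably as the optimal rule does from the complete truthful reports of half as many voters. With uniformly distributed qualities, truthful Plurality loses a factor of more than $(m+1)/2$ rather than $2$.
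\end{abstract}

\begin{keyword}
Jury theorem \sep Local dominance \sep Strategic voting \sep Plackett--Luce model
\end{keyword}
\end{frontmatter}

\section{Introduction}

One of the oldest arguments for voting is that it pools noisy judgments. Suppose that every candidate has some underlying quality, and that each voter's preferences are a noisy reflection of these qualities. If voters are truthful, then Plurality scores are evidence about quality, and the winner is the candidate whom this evidence favors.

Strategic behavior seems to ruin the argument. A voter who reacts to a poll is partly copying other voters. An early accident may therefore be amplified, and the best candidate may be abandoned for having had a bad start.

\paragraph{Strategic voting and the quality of the winner}
\citet{MLR14} proposed the \emph{local-dominance} model of such reactions. Roughly, a voter with uncertainty level $r$ treats the candidates within $r$ votes of the leader as possible winners. If her candidate is not among them, she moves to the possible winner she likes best.

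\begin{example}\label{ex:run}
One hundred truthful voters give candidates $a,b,c,d$ the scores $30$, $28$, $24$ and $18$. With $r=8$, the supporters of $d$ give up. Say that three of them go to $a$, four to $b$ and eleven to $c$. The scores become $33,32,35,0$, and nobody wants to move again. The candidate who came third now wins. Should we expect $c$ to be better than $a$? What if some impatient supporters of $c$ had left while those of $d$ were arriving?
\end{example}

In the simulations of Meir et al., the strategic winner was usually better than the truthful one. For Plackett--Luce preferences this was measured against the ground truth, and the gain peaked at an intermediate value of $r$. Their theorems, however, are about convergence, and do not say why or when the outcome should improve.

\paragraph{Our contribution}
We answer this question for Plackett--Luce preferences and a truthful initial state. Throughout, the order of moves may depend on past votes, but not on the ground truth or on preferences that have not yet come into play.

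Our main result (Theorem~\ref{th:main}) concerns \emph{leader-respecting} processes, in which the leader keeps its supporters and every compromising voter considers the leader. If qualities are i.i.d.\ from any distribution, then the final winner of any such process stochastically dominates the truthful winner. The inequality is exact for all numbers of voters and candidates. Voters may disagree on who can win, move simultaneously, and return to candidates they had left, and the process may be cut short.

The theorem covers local-dominance voters with a common uncertainty level in the version of \citet{Meir15}. It covers diverse levels as long as nobody deserts the leader. For the original version of the model with a common level, it holds up to the probability of one kind of multi-way tie, and we show that this term cannot be dropped.

Three further results complete the picture.
\begin{itemize}
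\item If all voters use the same shrinking set of contenders, then every round weakly improves the winner, for every fixed ground truth with randomly labeled candidates (Theorem~\ref{th:fixed}). In particular, instant runoff is at least as accurate as Plurality in every such election.
\item Among random utility models with smooth i.i.d.\ noise, only Plackett--Luce makes every leader-respecting process harmless (Theorem~\ref{th:gumbel}).
\item Fix the number $m$ of candidates, and let log-qualities be i.i.d.\ with a bounded density. If the uncertainty levels of $n$ voters lie well between $\sqrt n\ln n$ and $n^{3/4}$, then local dominance, in either version, is asymptotically within a factor $2$ of the best possible rule in the number of voters it needs. For uniform qualities, truthful Plurality is worse than that rule by a factor of more than $(m+1)/2$ (Theorem~\ref{th:gain}).
\end{itemize}

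\section{Desiderata for a Jury Theorem}\label{sec:desiderata}

A claim that strategic voting helps society should meet several criteria.

\paragraph{Exactness} It should apply to small committees. With many voters, truthful Plurality already finds the best candidate with high probability, so showing that strategic voters also do so says little.

\paragraph{Selfish voters} Voters should pursue their own preferences. They need not care about the ground truth, or know how it is generated.

\paragraph{Robustness} The claim should not depend on the order of moves, on a precise response rule, or on reaching an equilibrium.

\paragraph{Magnitude} The gain should be compared with what a designer could achieve by eliciting everything the voters know.

\section{Literature Review}

\subsection{Iterative voting}
\citet{MPRJ10} studied the convergence of best responses under Plurality, and \citet{MLR14} introduced distance-based local dominance. \citet{Meir15} proved convergence from any state for a variant with diverse voters, and \citet{LMOP19} placed several heuristics in a common dominance framework. \citet{WBW26} show that simultaneous trembling-hand responses typically turn a truthful poll into a runoff between its two leaders. A similar reduction to a runoff is one step in our proof of Theorem~\ref{th:gain}.

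Evidence on the quality of the outcome comes largely from simulations \citep{RE12,GLRVW13,MLR14}. \citet{BCMP13} bound the worst-case loss in truthful score. The closest work to ours is by \citet{KX21}. For a fixed number of candidates and many voters drawn from the impartial culture, they prove that best responses raise the expected total welfare by $\Omega(1)$. Their result allows any rank-based utility and an adversarial order of moves. They later showed that under other distributions the asymptotic effect can have either sign \citep{KX24}. These papers treat voters without uncertainty, who act only in near ties, and they do not compare the winner with a ground truth.

\subsection{Jury theorems}
\citet{LG01} extend Condorcet's theorem to truthful Plurality voting, and \citet{CPS13} ask how many truthful votes various rules need. Strategic jury theorems \citep{AB96,FP97,McL98} study Bayesian equilibria among voters whose payoffs depend on the unknown state. Our voters know their own preferences, and are strategic only in avoiding a wasted vote.

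\subsection{Statistical selection}
We use two classical ideas. The first is the representation of the Plackett--Luce model \citep{Luce59,Plackett75} by exponential or Gumbel variables \citep{Yellott77}. Conditioning on such variables makes the posterior factor over candidates, which \citet{CD12} exploit for inference. The second is the label-swapping argument showing that the largest count indicates the best population \citep{BG52}. It is the core of Theorem~\ref{th:fixed}.

Local dominance with a common $r$ resembles the procedure of \citet{LR81}, which discards a population once it falls a fixed distance behind. \citet{LL99} bound its probability of success when sampling continues until one population remains. An election has a limited supply of voters, and they may disagree on who has been discarded. The swapping argument then fails, and the comparison that replaces it in Section~\ref{sec:quality} is, to our knowledge, new.

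\section{The Formal Model}

\paragraph{Basic notations}
Write $[x]=\{1,\ldots,x\}$. There are $m$ candidates $M=[m]$ and $n$ voters. In a profile $\vec a$, voter $i$ votes for $a_i$, and $s(c)$ is the number of votes for $c$. The \emph{leader} is the candidate with the highest score, where ties favor the smaller index.

A \emph{process} is a sequence of profiles $\vec a^0,\vec a^1,\ldots$, where $\vec a^0$ is always the truthful profile. We denote the leader of $\vec a^t$ by $\ell_t$ and its score by $K_t$. The truthful winner is $A=\ell_0$, and $B$ is the leader when the process stops.

\paragraph{Preferences}
Candidate $c$ has a \emph{quality} $w_c>0$. Unless stated otherwise, qualities are i.i.d.\ from an arbitrary distribution $\nu$ on $(0,\infty)$. Given the qualities, voter $i$ has a \emph{cost} $X_{ic}$ for candidate $c$, exponentially distributed with rate $w_c$, and all costs are independent. Voters prefer lower costs. The resulting rankings follow the Plackett--Luce model: a voter's favorite in a set $W$ is $c$ with probability $w_c/\sum_{b\in W}w_b$. If $\nu$ is a point mass, we get the impartial culture. The \emph{social cost} of $c$ is $C_c=\sum_i X_{ic}$.

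\subsection{An intuitive description of the argument}
Exponential variables have no memory. Thus, when a supporter of $d$ in Example~\ref{ex:run} chooses among $a,b,c$, her choice is a new observation, and it is worth exactly as much as a truthful vote. If all voters use the same set of contenders, the leader is always the contender with the best evidence.

If voters disagree, this is false. A candidate who was ignored by many voters and still trails by only one vote may be far more promising than the leader. A change of leader can then be a change for the worse.

We therefore follow an imaginary candidate, who always has the top score and who was available in every choice that was made. The real leader has at least as much support, obtained from no more opportunities, so it looks at least as good. For the same reason, the top score rises at least as fast as the imaginary candidate's record would predict. Hence the estimated quality of the imaginary candidate drifts upwards, and it starts at that of the truthful winner.

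\subsection{Local dominance}
Each voter $i$ has an integer uncertainty level $r_i\ge0$. We consider two versions of her response.

\begin{definition}[Atomic voters; \citealp{MLR14}]
Voter $i$ considers all score vectors within $\ell_1$ distance $r_i$ of the scores given by the other voters. A ballot \emph{dominates} $a_i$ if its outcome is at least as good for her in all these vectors, and better in at least one. If some ballot dominates $a_i$, she moves to her favorite among such ballots.
\end{definition}

\begin{definition}[Threshold voters]
Let $W_i=\{c: s(c)\ge \max_b s(b)-r_i\}$. Suppose that $|W_i|\ge2$, and that $a_i$ is either outside $W_i$ or is the member of $W_i$ that $i$ likes least. Then she moves to her favorite in $W_i$. Otherwise she stays.
\end{definition}

The second response is the one derived by \citet[Lemmas 3 and 4]{Meir15} for uncertain voters who regard their own vote as a mere tie-breaker.

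In each round a \emph{scheduler} calls some voters, who respond to the current profile. Its choice may depend on the past profiles and on a random \emph{seed}, which is independent of qualities and costs. A \emph{singleton} scheduler calls one voter at a time, and a \emph{fair} one calls every voter infinitely often. A profile where nobody would move is an \emph{equilibrium}.

\subsection{Leader-respecting processes}
The \emph{exposed list} of a voter is her ranking down to the worst candidate she has voted for so far. The \emph{history} at time $t$ consists of the seed, the profiles $\vec a^0,\ldots,\vec a^t$, and all exposed lists.

\begin{definition}\label{def:lr}
A process is \emph{leader-respecting} if in each round $t$ the supporters of $\ell_t$ keep their votes, and every other voter $i$ is assigned, as a function of the history, one of the following.
\begin{enumerate}
\item[(a)] A particular ballot from her exposed list, or abstention.
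\item[(b)] Weights $\beta_c\in[0,1]$ with $\beta_{\ell_t}=1$. She then votes for the candidate minimizing $X_{ic}/\beta_c$, where $X_{ic}/0=\infty$.
\end{enumerate}
The process stops at an almost surely finite stopping time $\tau$ of the history.
\end{definition}

Option (a) includes keeping one's vote and reverting to the truth. If the weights in (b) are the indicator of a set, which we call a \emph{menu}, the voter takes her favorite from it. General weights let her trade preference against viability, in the spirit of the attainability-utility heuristic of \citet{FLMG19}.

\section{Winner Quality with Strategic Voters}\label{sec:quality}

\subsection{What the votes reveal}
We follow the election through an observer who learns more than the history contains. The observer knows the seed and keeps a \emph{level} $L_i$ for each voter, initially $0$. Costs $X_{ic}\le L_i$ are \emph{visible} to him, and the others are \emph{hidden}.

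To \emph{probe}, he uses what he knows to select a voter $i$ who has a hidden cost, and a cap $h\in(L_i,\infty]$. He then raises $L_i$ to the minimum of $h$ and the smallest hidden cost of $i$. Put
\[
N_c=|\{i:X_{ic}\le L_i\}|,\qquad T_c=\sum_i\min(X_{ic},L_i),\qquad \Lambda=\sum_i L_i .
\]
Note that $T_c\le\Lambda$ for every $c$.

\begin{lemma}\label{lemma:posterior}
Let the vector of qualities have any prior. After any number of probes, conditionally on everything observed:
\begin{enumerate}
\item[(i)] its posterior has density proportional to $\prod_c w_c^{N_c}e^{-w_cT_c}$ with respect to the prior;
\item[(ii)] given also the qualities, the residuals $X_{ic}-L_i$ of the hidden costs are independent and exponential with rates $w_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the number of probes. Suppose that a probe raises $L_i$ by $y$. By (ii), the likelihood of its result is the product of $e^{-w_cy}$ over the candidates that were hidden for $i$, times $w_b$ if the cost of $b$ was uncovered. This matches the change in the numbers $N_c,T_c$, which proves (i). Lack of memory preserves (ii).
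\end{proof}

Fix a bounded measurable function $F(w,C)$ that is nondecreasing in $w$ and nonincreasing in $C$, and write $F_c=F(w_c,C_c)$. For an integer $0\le k\le n$ and for $x>0$, let $\nu_{k,x}$ be the distribution proportional to $w^ke^{-wx}\,\nu(dw)$. Define
\[
\varphi(k,x)=\E\,F\bigl(w,\;x+\Gamma_{n-k}/w\bigr),\qquad w\sim\nu_{k,x},
\]
where $\Gamma_j$ is a sum of $j$ independent standard exponentials, independent of $w$.

For i.i.d.\ qualities, Lemma~\ref{lemma:posterior} shows that the qualities and hidden costs of different candidates remain conditionally independent. Moreover, once $T_c>0$,
\begin{equation}\label{eq:post}
\E[F_c\mid\text{observations}]=\varphi(N_c,T_c).
\end{equation}

\begin{lemma}\label{lemma:drift}
The function $\varphi$ is nondecreasing in $k$ and nonincreasing in $x$. Further, let $k\le k'<n$, $0<x'\le x$ and $z\in(0,\infty]$, and set
\[
H_z(y)=\begin{cases}\varphi(k+1,x+y)&\text{if }y<z,\\ \varphi(k,x+z)&\text{if }y\ge z.\end{cases}
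\]
If $Y$ is exponential with a random rate $w\sim\nu_{k',x'}$, then $\E H_z(Y)\ge\varphi(k,x)$.
\end{lemma}
\begin{proof}
Whenever $k'\ge k$ and $x'\le x$, the density of $\nu_{k',x'}$ with respect to $\nu_{k,x}$ is proportional to $w^{k'-k}e^{w(x-x')}$, which is nondecreasing. So $\nu_{k',x'}$ stochastically dominates $\nu_{k,x}$. For fixed $w$, the quantity $\E F(w,x+\Gamma_{n-k}/w)$ is nondecreasing in $w$ and $k$, and nonincreasing in $x$. This proves the first claim, and it follows that $H_z$ is nonincreasing.

Suppose first that $(k',x')=(k,x)$. In the definition of $\varphi(k,x)$, write $\Gamma_{n-k}/w=Y+\Gamma_{n-k-1}/w$ and distinguish two cases.
\begin{itemize}
\item Given $Y=y<z$, the rate has law $\nu_{k+1,x+y}$, so the conditional expectation of $F$ is $\varphi(k+1,x+y)$.
\item Given $Y\ge z$, the rate has law $\nu_{k,x+z}$, and $Y-z$ is again exponential with rate $w$. The conditional expectation is $\varphi(k,x+z)$.
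\end{itemize}
Hence $\E H_z(Y)=\varphi(k,x)$. For general $(k',x')$ the rate is stochastically larger, so $Y$ is stochastically smaller, and $\E H_z(Y)$ can only increase.
\end{proof}

\subsection{Improvement from the truthful state}

\begin{theorem}\label{th:main}
Let preferences be Plackett--Luce with i.i.d.\ qualities. For all $n$ and $m$, every leader-respecting process, and every $F$ as above,
\[
\E[F_B\mid\vec a^0]\ \ge\ \E[F_A\mid\vec a^0].
\]
In particular, whatever the truthful votes are, $w_B$ is stochastically at least $w_A$, and $C_B$ is stochastically at most $C_A$.
\end{theorem}
\begin{proof}
We show that the observer can follow the process, and that $\varphi(K_t,\Lambda)$ is a submartingale for him.

\emph{Following the process.} The observer first probes each voter once with cap $\infty$, which uncovers her favorite. He will maintain the invariant that the cost of every candidate a voter has voted for is visible. Exposed lists are then visible too, so he knows the history. Also, $N_c\ge s(c)$ for all $c$.

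An assignment of type (a) needs no probe. For a voter $i$ with an assignment of type (b), let $h$ be the minimum of $X_{ic}/\beta_c$ over her visible costs. As long as $h>L_i$, the observer probes $i$ with cap $h$ and recomputes $h$. Each probe either uncovers a cost or ends the loop, so there are at most $m$ probes.

When the loop ends, every hidden $c$ satisfies $X_{ic}/\beta_c\ge X_{ic}>L_i\ge h$. Thus the voter's choice is visible, as the invariant requires. Since $\beta_{\ell_t}=1$, we also have:
\begin{enumerate}
\item[(1)] Voter $i$ is probed only while $X_{i\ell_t}$ is hidden. Otherwise $h\le X_{i\ell_t}\le L_i$.
\item[(2)] If a probe uncovers $X_{i\ell_t}$, then $i$ votes for $\ell_t$. Indeed, this cost is almost surely below both the cap and all costs of $i$ that remain hidden.
\end{enumerate}
By adding idle steps, we may assume that every round has exactly $nm$ steps. Let $\cF_t$ be the observer's information when $\vec a^t$ has been determined, let $\Lambda_t$ be the value of $\Lambda$ then, and put $\Phi_t=\varphi(K_t,\Lambda_t)$.

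\emph{Comparison with the leader.} We have $N_{\ell_t}\ge K_t$ and $T_{\ell_t}\le\Lambda_t$. At time $0$ both are equalities, since each $L_i$ is the smallest cost of $i$. By \eqref{eq:post} and the monotonicity of $\varphi$,
\begin{equation}\label{eq:compare}
\E[F_{\ell_t}\mid\cF_t]\ge\Phi_t,\qquad \E[F_A\mid\cF_0]=\Phi_0 .
\end{equation}

\emph{The drift.} Fix a round $t$ and write $\ell=\ell_t$. During the round, let $k$ be $K_t$ plus the number of probes in this round that have uncovered a cost of $\ell$. At all times $k\le N_\ell$ and $T_\ell\le\Lambda$.

Consider a probe of voter $i$ with cap $h$. By (1), $N_\ell<n$. Let $Y=X_{i\ell}-L_i$, and let $Z$ be the minimum of $h-L_i$ and the residuals of the other hidden costs of $i$. By Lemma~\ref{lemma:posterior}, conditionally on the observations, $Y$ is exponential with a rate drawn from $\nu_{N_\ell,T_\ell}$, and $Z$ is independent of $Y$.

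The probe adds $\min(Y,Z)$ to $\Lambda$, and it adds $1$ to $k$ exactly when $Y<Z$. So it replaces $\varphi(k,\Lambda)$ by $H_Z(Y)$, where $H$ is defined with $x=\Lambda$. Conditioning on $Z$ and applying Lemma~\ref{lemma:drift} with $(k',x')=(N_\ell,T_\ell)$, we see that $\varphi(k,\Lambda)$ is a submartingale during the round.

The leader keeps its $K_t$ supporters. By (2) it also gains every voter counted in $k-K_t$. Hence $K_{t+1}\ge k$ at the end of the round, and $\E[\Phi_{t+1}\mid\cF_t]\ge\Phi_t$.

\emph{Stopping.} The submartingale $\Phi_t$ is bounded, and $\tau$ is an almost surely finite stopping time of $(\cF_t)$. By \eqref{eq:compare} and optional stopping,
\[
\E[F_B\mid\cF_0]\ge\E[\Phi_\tau\mid\cF_0]\ge\Phi_0=\E[F_A\mid\cF_0].
\]
Since $\vec a^0$ is $\cF_0$-measurable, the theorem follows.
\end{proof}

The theorem has content even when all candidates are equally good. Under the impartial culture, the expected cost of the candidate in position $j$ of a voter's ranking, given all rankings, is $\frac1m+\frac1{m-1}+\cdots+\frac1{m-j+1}$. A process that uses menus depends only on the rankings and the seed. For this rank-based cost, such a process therefore never increases the expected total, for any $n$ and $m$.

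\begin{corollary}\label{cor:ld}
In the setting of Theorem~\ref{th:main}, let $F$ take values in $[0,1]$. Consider threshold voters with arbitrary levels $r_i$, any scheduler, and any almost surely finite stopping time of the history. Let $D$ be the event that some voter leaves the current leader before the stop. Then
\[
\E F_B\ge\E F_A-\Pr(D).
\]
If all levels are equal, then $D$ is impossible, and a fair scheduler reaches an equilibrium whose winner satisfies $\E F_B\ge\E F_A$.
\end{corollary}
\begin{proof}
The set $W_i$ contains the leader. Suppose that $|W_i|\ge2$. If $a_i\notin W_i$, the response is of type (b). If $a_i\in W_i$, the voter moves only if all other members of $W_i$ precede $a_i$ in her exposed list. The history then determines whether and where she moves, so the response is of type (a).

We can therefore stop just before the first round in which a supporter of the leader would leave. The stopped process is leader-respecting, and its winner is $B$ outside $D$.

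With equal levels there is a common set $W$. We claim by induction that $W$ only shrinks, and that everyone who votes inside $W$ votes for her favorite in it. Given the claim, only voters outside $W$ move, and they move into $W$. So the top score does not fall, no score outside $W$ rises, and the claim persists. Thus nobody leaves the leader, and each voter moves at most $m-1$ times.
\end{proof}

The event $D$ is also impossible for diverse voters who leave only candidates outside their own set $W_i$.

\subsection{Improvement for a fixed ground truth}
When voters agree on the contenders, the qualities need not be independent.

\begin{definition}
In an \emph{elimination process}, the history determines sets $W^0\supseteq W^1\supseteq\cdots$ with $\ell_t\in W^t$. In round $t$ it also selects some of the voters who vote outside $W^t$. Each of them moves to her favorite in $W^t$.
\end{definition}

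Threshold voters with a common level form an elimination process. So do Plurality with runoff and instant runoff, if ties for elimination are broken against the larger index.

\begin{theorem}\label{th:fixed}
Fix any $m$ positive qualities, assign them to the candidates uniformly at random, and let preferences be Plackett--Luce. For every $n$ and every elimination process, $w_{\ell_t}$ is stochastically nondecreasing in $t$, and $w_B$ is stochastically at least $w_A$. In particular, if the qualities are distinct, the probability that the leader is among the $j$ best candidates never decreases, for any $j$.
\end{theorem}

The random assignment only ensures that neither tie-breaking nor the scheduler can favor a particular quality.

\begin{proof}
Use the observer from the proof of Theorem~\ref{th:main}. We claim that at times $t$ and $t+1$, every $c\in W^t$ and every $i$ satisfy $X_{ic}\ge L_i$, with equality exactly when $i$ votes for $c$. This holds at time $0$. If it holds at time $t$, then all of $W^t$ is hidden for a selected voter, and her probes raise $L_i$ to the cost of her favorite in $W^t$. So it holds at time $t+1$ for $W^t$, and hence for $W^{t+1}$.

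At time $t+1$ we thus have $N_c=s(c)$ and $T_c=\Lambda$ for all $c\in W^t$. Both $a=\ell_{t+1}$ and $b=\ell_t$ lie in $W^t$, and $d=s(a)-s(b)\ge0$. By Lemma~\ref{lemma:posterior}, the posterior has density $w_a^d\,S(\vec w)$ with respect to the prior $\mu$, where $S\ge0$ is symmetric in $w_a,w_b$. The prior is symmetric as well. For any bounded nondecreasing $f$, exchanging the two coordinates gives
\[
\E[f(w_a)-f(w_b)\mid\cF_{t+1}]=\tfrac12\int\bigl(f(w_a)-f(w_b)\bigr)\bigl(w_a^d-w_b^d\bigr)S\,d\mu\ \ge\ 0 .
\]
Hence $\E[f(w_{\ell_t})\mid\cF_t]$ is a bounded submartingale, which proves both statements.
\end{proof}

\subsection{Atomic voters}
Atomic voters depart from Definition~\ref{def:lr} at the edge of their uncertainty. When a rival is barely within reach, a voter who prefers the rival moves, but a voter who prefers the leader sees no need to. Let $\ol H_j$ be the set of candidates, including the leader, who need at most $j$ more votes to win.

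\begin{proposition}\label{prop:atomic}
In the setting of Theorem~\ref{th:main}, let $F$ take values in $[0,1]$. Consider atomic voters with a common level $r$ and a fair singleton scheduler, and let $B$ be the equilibrium winner. Let $D'$ be the event that at some time $|\ol H_r|=1$ and $|\ol H_{r+1}|\ge3$. Then $\E F_B\ge\E F_A-\Pr(D')$.
\end{proposition}

This proof and the remaining ones are in the appendix. The next example shows that the last term cannot be dropped.

\begin{example}\label{ex:harm}
Let $m=3$, $n=4$ and $r=0$. Suppose that $\nu$ is not a point mass, and let $f$ be bounded and strictly increasing.

Moves are possible only when the leader $a$ has two votes and the others, $b$ and $c$, have one each. Each such truthful profile has probability $w_aw_1w_2w_3/(w_1+w_2+w_3)^4$. The supporter of $c$ can elect $b$ if $b<a$. She does so if she prefers $b$ to $a$, and the resulting state is an equilibrium.

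Suppose that she is the first voter called who can change the winner to a candidate other than her own in this way, and that she does. This multiplies the probability by $w_b/(w_a+w_b)$. The product is symmetric in $w_a,w_b$, so such runs contribute $0$ to $\E[f(w_B)-f(w_A)]$.

The winner can change in just one other way. Here $a=3$, the supporter of $b$ is called first and declines to elect $c$, and then the supporter of $c$ elects $b$. The symmetric product acquires the factor $w_a/(w_a+w_c)$, which is strictly increasing in $w_a$. Exchanging $w_a$ and $w_b$ shows that the contribution is negative. Hence $\E f(w_B)<\E f(w_A)$ for every fair singleton scheduler.
\end{example}

\subsection{Other noise distributions}
In a general random utility model, voter $i$ has utility $\theta_c+\xi_{ic}$ for candidate $c$, where the $\xi_{ic}$ are i.i.d.\ with distribution function $G$ and density $g$. We call the noise \emph{smooth} if $g$ is positive and continuously differentiable on $\mathbb R$, and $\int|g'|<\infty$. Gaussian and logistic noise are examples.

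A \emph{threshold process} runs for a bounded number of rounds. In each round, the past profiles determine whether to stop, and otherwise a margin and a voter whose candidate trails the leader by more than this margin. She moves to her favorite among the candidates within the margin. Such a process is leader-respecting.

\begin{theorem}\label{th:gumbel}
For smooth noise, the following are equivalent.
\begin{enumerate}
\item[(i)] $\E\theta_B\ge\E\theta_A$ for all $n$ and $m$, all bounded i.i.d.\ $\theta_c$, and all threshold processes.
\item[(ii)] $G(u)=\exp(-e^{-\gamma(u-u_0)})$ for some $\gamma>0$ and $u_0$, so that preferences are Plackett--Luce.
\end{enumerate}
\end{theorem}

Under any other smooth noise, votes cast from menus of different sizes carry different amounts of evidence, while Plurality counts them equally. The harmful processes that we construct vary the margin and stop adaptively. We do not claim that equilibria with a fixed $r$ are harmful under every other noise.

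\section{The Size of the Gain}\label{sec:gain}

We now fix $m\ge3$ and let $n$ grow. An \emph{error} is a failure to elect the candidate of highest quality. Assume that $\ln w_c$ has a bounded density $p$, with distribution function $P$. The gap $\Delta$ between the two highest log-qualities has density
\[
q(x)=m(m-1)\int p(y+x)\,p(y)\,P(y)^{m-2}\,dy,\qquad x\ge0 .
\]
This function is bounded and continuous, and $\kappa=q(0)$ is positive.

\begin{theorem}\label{th:gain}
Let preferences be Plackett--Luce with such i.i.d.\ qualities.
\begin{enumerate}
\item[(a)] Every rule, even one that sees all the costs of the $n$ voters, errs with probability at least
\[
(\kappa-o(1))\sqrt{\frac{1}{\pi n}} .
\]
\item[(b)] Let $n$ be odd. Consider threshold or atomic voters with a fair singleton scheduler, and levels $r_i\in[r,R]$, where $r/(\sqrt n\ln n)\to\infty$ and $R=o(n^{3/4})$. The process converges and elects the best candidate, except with probability at most
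\[
(\kappa+o(1))\sqrt{\frac{2}{\pi n}} .
\]
\item[(c)] If $\nu$ is uniform on $(0,1)$, then for all large $n$ truthful Plurality errs with probability more than
\[
\kappa\sqrt{\frac{m+1}{2\pi n}} .
\]
So do threshold or atomic voters if $\max_i r_i=o(\sqrt n)$, or if $\min_i r_i\ge n$.
\end{enumerate}
\end{theorem}

Thus $(2+o(1))k$ strategic voters, each naming one candidate at a time, are as reliable as the best rule with $k$ voters who truthfully report everything. The factor $2$ depends neither on $m$ nor on $\nu$. With uniform qualities, truthful Plurality needs more than $(m+1)k/2$ voters. Parts (b) and (c) also show that in this case accuracy is highest at intermediate uncertainty, in line with the peak seen by \citet{MLR14}.

\section{Discussion}

\subsection{The results and the desiderata}
We return to the criteria of Section~\ref{sec:desiderata}.
\begin{itemize}
\item Theorems~\ref{th:main} and~\ref{th:fixed} are \emph{exact}. They compare whole distributions, in electorates of any size.
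\item The voters are \emph{selfish}. Society benefits because a voter who avoids a wasted vote reveals a comparison that her truthful ballot had concealed.
\item The guarantee is \emph{robust} to schedules, menus and deadlines. It does need its assumptions: Example~\ref{ex:harm} shows that the leader must receive the compromise votes it wins, and Theorem~\ref{th:gumbel} shows that the noise matters.
\item Theorem~\ref{th:gain} gives the \emph{magnitude} for a fixed number of candidates.
\end{itemize}
\citet{MLR14} also report some losses against the ground truth, away from the peak and with diverse populations. Those simulations use atomic voters, for whom we prove no exact inequality, so they do not conflict with our results.

\subsection{Conclusion and future work}
Under Plackett--Luce preferences, a Plurality election with polls acts as a sequential experiment that directs further observations to the serious contenders. Three questions remain open. Does Theorem~\ref{th:main} hold for every fixed ground truth when voters use different menus? Can the term $\Pr(D)$ in Corollary~\ref{cor:ld} be removed when voters are called in random order until equilibrium? How large is the gain when $m$ grows with $n$?

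\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:atomic}]
A \emph{possible winner} for $i$ is a candidate who wins with her vote in some score vector she considers. This set is determined by the current profile and contains the leader. We use the following facts from \citet[Section 5.2 and the lemmas used there]{MLR14}, for a common level, a truthful start and a singleton scheduler.
\begin{itemize}
\item The process converges. A voter moves only if her candidate is not a possible winner for her, and she then moves to her favorite possible winner. While $|\ol H_r|\ge2$, every such voter has a move.
\item The set $\ol H_{r+1}$ only shrinks, and it never shrinks to a single candidate. Whoever votes inside it votes for her favorite in it.
\item In the final state, whoever votes outside $\ol H_{r+1}$ prefers the winner to its other members.
\end{itemize}
Run the process until it reaches an equilibrium or $|\ol H_r|=1$. By the first fact, it is leader-respecting up to this time.

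Suppose that we stopped with $|\ol H_r|=1$. If $|\ol H_{r+1}|=1$, the winner will not change. If $\ol H_{r+1}=\{a,b\}$, this set stays fixed, and in the final state everyone who prefers its loser votes for that loser. Hence $B$ is the winner of a runoff between $a$ and $b$. In this case we add one round, in which all voters outside $\{a,b\}$ get the menu $\{a,b\}$.

We have built a leader-respecting process whose winner is $B$ outside $D'$, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gumbel}]
Under (ii), $X_{ic}=e^{-\gamma(\theta_c+\xi_{ic}-u_0)}$ is exponential with rate $e^{\gamma\theta_c}$. So (i) follows from Theorem~\ref{th:main}.

Assume (i). Let $E$ be an event determined by one voter's ranking. Since $g'$ is integrable, $\Pr_\theta(E)=\int_E\prod_c g(u_c-\theta_c)\,du$ is continuously differentiable in $\theta$. Its derivative in $\theta_c$ at $0$ is $\E_0[\psi(\xi_c)\mathbf 1_E]$, where $\psi=-g'/g$. Below, $\partial_c$ denotes differentiation in $\theta_c$ at $\theta=0$.

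For $2\le j<m$, let $E_j$ be the event that the voter's favorite is $m$ and her favorite in $[j]$ is $1$. Put
\begin{align*}
d_{m,j}&=(\partial_1-\partial_2)\ln\Pr\nolimits_\theta(E_j),\\
d_m^*&=(\partial_1-\partial_2)\ln\Pr\nolimits_\theta(\text{her favorite is }1).
\end{align*}

\emph{Step 1: $d_{m,j}$ does not depend on $j$.}
Suppose that $d_{m,j}>d_{m,j'}$. Take a large integer $k$, and fix a profile $\vec a^*$ with
\[
2k+3=s(m)<s(m-1)<\cdots<s(2)=s(1)-2 .
\]
Define a process as follows. If $\vec a^0\ne\vec a^*$, stop. Otherwise call the supporters of $m$ one by one, the first $k$ with the menu $[j]$ and the other $k+3$ with the menu $[j']$. Stop early if one of the first $k$ does not choose $1$, or if one of the others does not choose $2$.

While this script is followed, only $1$ and $2$ gain votes and only $m$ loses them. So each menu consists of the candidates within some margin of the leader, and we have a threshold process. If it stops early, candidate $1$ still wins, possibly by tie-breaking. If the script is completed, candidate $2$ wins by one vote. Hence
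\[
\E[\theta_B-\theta_A]=\E[(\theta_2-\theta_1)Q(\theta)],
\]
where $Q(\theta)>0$ is the probability that $\vec a^0=\vec a^*$ and the script is completed.

The function $Q$ is a product over voters. By the symmetry between $1$ and $2$ at $\theta=0$,
\[
(\partial_2-\partial_1)\ln Q=-2d_m^*-k\,d_{m,j}+(k+3)\,d_{m,j'},
\]
which is negative for large $k$. Now let the $\theta_c$ be independent and uniform on $\{-\eta,\eta\}$. Expanding $Q$ to first order,
\[
\E[(\theta_2-\theta_1)Q(\theta)]=\eta^2(\partial_2-\partial_1)Q+o(\eta^2).
\]
This is negative for small $\eta$, contradicting (i).

\emph{Step 2: identifying the noise.}
Let $h(v)=g(G^{-1}(v))$ for $0<v<1$. Then $h'$ is continuous and integrable. Since $g$ and $g'$ are integrable, $g$ vanishes at $\pm\infty$, so $h(0+)=h(1-)=0$. The variables $V_c=G(\xi_c)$ are independent and uniform, and $\psi(\xi_c)=-h'(V_c)$.

At $\theta=0$, given $E_j$ and $V_1=v$, the variable $V_2$ is uniform on $(0,v)$. So the conditional mean of $\psi(\xi_1)-\psi(\xi_2)$ is
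\[
\delta(v)=h(v)/v-h'(v).
\]
Given $E_j$, the density of $V_1$ is proportional to $v^{j-1}\int_v^1y^{m-1-j}\,dy$, and hence to $v^{j-1}-v^{m-1}$. The function $v\delta(v)$ is integrable, so $\mu_j=\int_0^1\delta(v)v^{j-1}\,dv$ is finite for $j\ge2$, and
\[
d_{m,j}=\frac{\mu_j-\mu_m}{1/j-1/m}.
\]
By Step 1, applied to every $m\ge4$, the points $(1/j,\mu_j)$ with $j\ge2$ are collinear. Dominated convergence gives $\mu_j\to0$, so $\mu_j=\gamma/j$ for some constant $\gamma$. All moments of the integrable function $v(\delta(v)-\gamma)$ on $(0,1)$ therefore vanish, and by continuity $\delta\equiv\gamma$.

It follows that $(h(v)/v)'=-\gamma/v$. Together with $h(1-)=0$ this gives $h(v)=-\gamma v\ln v$, and $\gamma>0$ since $h>0$. Thus $G'=-\gamma G\ln G$, that is, $(\ln(-\ln G))'=-\gamma$. This is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gain}]
Let $a$ and $b$ be the best and the second-best candidates, and let $\Psi$ be the standard normal distribution function. For odd $n$, let $J_n$ be the probability that a majority of $n$ voters prefer $b$ to $a$.

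Given $\Delta=y/\sqrt n$, each voter prefers $b$ with probability $1/(1+e^\Delta)$. By the central limit theorem, the probability of a majority for $b$ tends to $\Psi(-y/2)$. By the Chernoff bound it is at most $\cosh(\Delta/2)^{-n}\le(1+y^2/8)^{-1}$. Dominated convergence gives
\begin{equation}\label{eq:J}
\sqrt n\,J_n\ \longrightarrow\ \kappa\int_0^\infty\Psi(-y/2)\,dy=\kappa\sqrt{2/\pi}.
\end{equation}

\emph{Part (a).}
Tell the rule all the qualities, except for which member of the unordered pair $\{a,b\}$ has the higher one. The two possibilities are equally likely a priori. The likelihood ratio of the true one to the false one is $\exp(-(w_a-w_b)(C_a-C_b))$. So the optimal guess is the member with the lower social cost, and it errs when $C_b<C_a$.

Now $C_a$ and $C_b$ are distributed as the $n$th arrival times of independent Poisson processes with rates $w_a$ and $w_b$. We have $C_b<C_a$ exactly when a majority of the first $2n-1$ arrivals of the merged process belong to $b$. Each does so independently with probability $1/(1+e^\Delta)$. The error probability is thus at least $J_{2n-1}$, and \eqref{eq:J} proves (a).

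\emph{Part (b).}
We may take $r$ and $R$ to be integers with $\sqrt n\ln n\le r\le R$. We show that the failure probability is at most
\begin{equation}\label{eq:bound}
J_n+O\Bigl(\frac{\ln n}{r}+\frac{R^2}{n^2}\Bigr).
\end{equation}
The second term is $o(n^{-1/2})$, so \eqref{eq:J} then proves (b).

\emph{Only two candidates matter.} Let $\mathcal G$ be the event that in $\vec a^0$ every $c\notin\{a,b\}$ trails $a$ by more than $R+2$ votes. Put $x_0=4m(R+2)/n$, which is at most $1$ for large $n$. As $p$ is bounded, the third-highest log-quality is within $x_0$ of the highest with probability $O(x_0^2)$. Otherwise, given the qualities, each $c\notin\{a,b\}$ satisfies
\[
\E[s(a)-s(c)]\ge\frac nm(1-e^{-x_0})\ge2(R+2).
\]
By Hoeffding's inequality, $\mathcal G$ then fails with probability at most $me^{-R^2/(2n)}=o(1/n)$. Altogether, $\mathcal G$ fails with probability $O(R^2/n^2)$.

Assume $\mathcal G$. Call a voter an \emph{outsider} if she currently votes outside $\{a,b\}$, and put $d=s(a)-s(b)$. As long as $a$ has lost no votes and the candidates outside $\{a,b\}$ have gained none, no voter regards a third candidate as a possible winner. Hence a voter who supports her favorite in $\{a,b\}$ stays, and an outsider can move only to her favorite in $\{a,b\}$. By induction this holds throughout, so there are at most $n$ moves. We also have:
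\begin{enumerate}
\item[(1)] If $|d|<r$, then every outsider moves when called.
\item[(2)] If $d\ge r$, then an outsider who would move if she preferred $a$ would also move if she preferred $b$.
\end{enumerate}
Both are immediate for threshold voters. For atomic voters, let $e\in\{0,1\}$ be the smallest value of $d$ at which $a$ wins. An outsider who prefers $a$ moves exactly when $|d-(e-1)|\le r_i$. One who prefers $b$ moves exactly when $|d-e|\le r_i$. This gives (1) and (2).

Suppose that $d>-r$ throughout. In the equilibrium, either $d\ge r$ and $a$ wins, or by (1) no outsider is left and the majority decides between $a$ and $b$. Errors of this kind have probability at most $J_n$.

\emph{The wrong candidate rarely escapes.} It remains to bound the probability that $\mathcal G$ holds and $d\le-r$ at some time. Condition on the qualities. Given the seed and $\vec a^0$, the outsiders prefer $b$ to $a$ independently with probability $\rho=1/(1+e^\Delta)$, by lack of memory.

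Each later observation constrains only the preference of the voter who was called. Until $d\le-r$, statements (1) and (2) show that an outsider who stays either reveals nothing or reveals that she prefers $a$. So each remaining outsider prefers $b$ with conditional probability $\rho$ or $0$. Since $\rho e^{\Delta}+(1-\rho)e^{-\Delta}=1$, the quantity $e^{-\Delta d}$ is a supermartingale during each maximal period in which $|d|<r$.

In the truthful profile $\E e^{-\Delta d}=1$, because $w_ae^{-\Delta}+w_be^{\Delta}=w_b+w_a$. By optional stopping and Markov's inequality, the probability that $\mathcal G$ holds and $d\le-r$ occurs before any time with $d\ge r$ is at most $e^{-\Delta r}$. Each later period starts with a move to $d=r-1\ge0$, so it ends at $-r$ with conditional probability at most $e^{-\Delta r}$. There are at most $n$ such periods. Since $q$ is bounded, the total is at most
\[
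\E\min\{1,(n+1)e^{-\Delta r}\}=O(\ln n/r).
\]
This proves \eqref{eq:bound}.

\emph{Part (c).}
For uniform $\nu$, the ratios $w_c/w_a$ with $c\ne a$ are independent and uniform on $(0,1)$. Given $\Delta$, the ratios of the $m-2$ weakest candidates are therefore $e^{-\Delta}U_1,\ldots,e^{-\Delta}U_{m-2}$, with independent uniform $U_j$. Put $Y=1+\frac12\sum_jU_j$.

Fix the $U_j$ and let $\Delta=y/\sqrt n$. The expected truthful vote shares of $a$ and $b$ both tend to $1/(2Y)$. The variable $(s(a)-s(b))/\sqrt n$ is asymptotically normal, with mean $y/(2Y)$ and variance $1/Y$. Plurality errs whenever this variable is negative. By Fatou's lemma,
\[
\liminf_n\sqrt n\,\Pr(A\ne a)\ge\kappa\,\E\int_0^\infty\Psi\Bigl(\frac{-y}{2\sqrt Y}\Bigr)dy=\kappa\sqrt{2/\pi}\;\E\sqrt Y .
\]
Here $\E Y=(m+2)/4$ and $\operatorname{Var}Y=(m-2)/48$. By H\"older's inequality,
\[
(\E\sqrt Y)^2\ge\frac{(\E Y)^3}{\E Y^2}\ge\E Y-\frac{\operatorname{Var}Y}{\E Y}>\frac{m+2}4-\frac1{12}>\frac{m+1}4 .
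\]
This proves the claim for truthful voting, with a strict gap in the constant.

Next let $R=\max_ir_i=o(\sqrt n)$. Nobody moves unless two truthful scores are within $R+2$ of each other. The vector $\vec z=\vec w/\sum_cw_c$ has density proportional to $(\max_cz_c)^{-m}$ on the simplex, which is bounded. If $\vec z$ were uniform on the simplex, all score vectors with sum $n$ would be equally likely. The fraction of these vectors with two coordinates within $R+2$ is $O((R+1)/n)$. So a move occurs with probability $o(n^{-1/2})$, and the bound persists.

Finally, let $\min_ir_i\ge n$. A threshold voter has $W_i=M$ and keeps her truthful vote. An atomic voter considers the zero score vector, where only her truthful ballot elects her favorite, so she keeps it too. Hence $B=A$.
\end{proof}

\end{document}
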